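# Sharp Adversarial Tradeoffs in Robust State Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who perturbs the measurements of a linear system by a vector of norm at most $\varepsilon$ inflates the mean square error of a state estimator. Zhang, Lee, Hassani and Matni studied this gap for the Kalman filter in terms of the observability gramian. For orthogonal dynamics, their lower bound vanishes and their upper bound diverges as the horizon grows. We prove horizon-independent bounds that use the whole spectrum of the time-averaged gramian $\bar W$. Under an explicit condition on the signal-to-noise ratio, they match up to a universal constant. We then show that the gap cannot be designed away. For every observable $n$-dimensional system with orthogonal dynamics and isotropic noise, the least gap among linear one-step predictors with bounded error is $\varepsilon\sigma_w\operatorname{tr}(\bar W^{-1/2})/\sqrt n$, up to a universal constant, where $\sigma_w^2$ is the process noise variance. The lower bounds rest on a noncommutative maximal ergodic inequality. We also determine the gap in general linear inverse problems up to a sharp constant, and give a counterexample to the earlier gramian upper bound.

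## 1 Introduction

Models that are accurate on nominal data can be fragile under small worst-case perturbations, and removing this fragility often costs accuracy (Tsipras et al., 2019; Javanmard et al., 2020). Zhang et al. (2021) brought this question to state estimation. They compared the standard risk $\mathrm{SR}$ of a linear estimator with its adversarial risk $\mathrm{AR}$ under $\ell^2$-bounded measurement perturbations, and related the gap $\mathrm{AR}-\mathrm{SR}$ of the Kalman estimator to the observability gramian.

Their results leave the size of the gap open. For filtering with orthogonal dynamics over a horizon $N$, their lower bound has order $N^{-2}$ and their upper bound has order $N^{1/2}$. Their gramian bounds also concern only the Kalman estimator, so they do not say whether another design can avoid the gap.

This paper addresses both questions. It makes the following contributions.

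- For general linear inverse problems, we show that the upper bound of Zhang et al. is tight up to the factor $(\sqrt5-1)/2$ at every adversarial budget, and that this factor is sharp (Theorem 3.1).
- For arbitrary dynamics, we bound the Kalman gap on both sides using a full gramian. For stable systems the ratio of the bounds is bounded independently of the horizon (Theorem 3.2).
- For orthogonal dynamics, we prove horizon-independent lower and upper bounds on the steady-state Kalman gap (Theorems 3.3 and 3.4). Under an explicit condition they agree up to a universal constant, whatever the dimension, the budget and the conditioning of the gramian.
- We prove a tradeoff inequality for **every** linear filter, smoother and one-step predictor under scaled orthogonal dynamics (Theorem 3.5). A matching construction determines the least achievable gap for prediction with orthogonal dynamics, and for filtering at moderate signal-to-noise ratio (Theorem 3.6).

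Section 2 sets up the problem and Section 3 states the results. Section 4 gives examples, including a counterexample to Theorem 3.3 of Zhang et al. (2021). Section 5 concludes, and the appendices contain the proofs.

### 1.1 Related Work

**Robustness-accuracy tradeoffs:** For linear regression with a scalar response, Javanmard et al. (2020) compute the tradeoff exactly, and Dohmatob and Scetbon (2023) characterize it up to constants for general norms. The inner maximization there has a closed form. For a vector-valued state, the gap depends on how the error covariance is aligned with the gain of the estimator, and this alignment is the main difficulty here. To our knowledge, Zhang et al. (2021) give the best previous bounds on this gap.

**Robust estimation and control:** Lee et al. (2023) consider a causal adversary of bounded average power. They use gramians to bound the nominal cost of a robust design, which is a different quantity from ours. Al Makdah et al. (2020) characterize the tradeoff between the trace of the error covariance and its sensitivity to the sensor noise covariance, leaving aside dynamics with eigenvalues on the unit circle. Their sensitivity matrix is the matrix $D_L$ below. Bounding Riccati solutions through finite-window gramians is classical (Jazwinski, 1970), as is the modal decoupling of lightly damped systems (Gawronski, 2004). Our upper bounds build on these two ideas.

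**Maximal ergodic inequalities:** Our lower bounds need to control the gramians of all window lengths at once. We use a finite-dimensional form of the noncommutative maximal ergodic theorem (Lance, 1976; Yeadon, 1977; Goldstein, 1981). That inequality is not new, and we include a proof of the version we need. We know of no earlier use of it in filtering.

## 2 Adversarially Robust Kalman Filtering

### 2.1 State Estimation and Observability

Consider the system
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,$$
with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^p$. The variables $x_0,w_t,v_t$ are independent centered Gaussians with positive definite covariances $\Sigma_0,\Sigma_w,\Sigma_v$. Let $Y_N$ stack $y_0,\dots,y_N$. The observability gramian is $W_o(N)=\sum_{t=0}^N(A^t)^\top C^\top CA^t$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\asymp$ for equality up to universal constant factors.

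**Assumption 2.1.** Throughout, $(A,C)$ is observable and $N\ge n-1$.

A linear estimate $LY_N$ of $x_k$ has risks
$$\mathrm{SR}(L)=\mathbb E\|x_k-LY_N\|^2,\qquad \mathrm{AR}(L)=\mathbb E\max_{\|\delta\|\le\varepsilon}\|x_k-L(Y_N+\delta)\|^2 .$$
We study the gap $G(L)=\mathrm{AR}(L)-\mathrm{SR}(L)$. Put
$$\Sigma_L=\operatorname{Cov}(x_k-LY_N),\qquad D_L=LL^\top .$$
The matrices $L$ and $D_L^{1/2}$ map their unit balls onto the same ellipsoid. Hence $G(L)$ is a continuous function of $(\Sigma_L,D_L)$.

### 2.2 Kalman Filtering and Smoothing

The Kalman estimator $\hat L_k$ minimizes $\mathrm{SR}$. It is the filter when $k=N$ and the smoother when $k<N$.

We use the following standard facts (Anderson and Moore, 1979). The filter covariances satisfy
$$P_0^{-1}=\Sigma_0^{-1}+C^\top\Sigma_v^{-1}C,\qquad P_{t+1}^{-1}=(AP_tA^\top+\Sigma_w)^{-1}+C^\top\Sigma_v^{-1}C. \tag{1}$$
The filter is $\hat x_t=F_t\hat x_{t-1}+K_ty_t$, with $K_t=P_tC^\top\Sigma_v^{-1}$ and $F_t=(I-K_tC)A$. These matrices converge to limits $P\succ0$, $K$ and $F$ that do not depend on $\Sigma_0$, and $F$ has spectral radius below one.

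It follows that $D_{\hat L_N}\to D=\sum_{s\ge0}F^sKK^\top(F^s)^\top$. The **steady-state gap** $G_\infty=\lim_N G(\hat L_N)$ therefore exists.

## 3 Robustness-Accuracy Tradeoffs in Kalman Filtering

### 3.1 Tradeoffs for Linear Inverse Problems

In this subsection, $(x,y)$ is any pair of random vectors with finite second moments, in place of $(x_k,Y_N)$. Let $\varphi=(\sqrt5-1)/2$, and let $\sigma_+(L)$ be the smallest nonzero singular value of $L\ne0$.

**Theorem 3.1.** Put $a=\varepsilon\,\mathbb E\|L^\top(x-Ly)\|$. For every $\theta\in[0,1]$,
$$G(L)\ge2\theta a+\varepsilon^2\big(\theta^2\sigma_+(L)^2+(1-\theta^2)\|L\|^2\big). \tag{2}$$
Moreover,
$$\varphi\,\big(2a+\varepsilon^2\|L\|^2\big)\le G(L)\le 2a+\varepsilon^2\|L\|^2. \tag{3}$$
The constant $\varphi$ cannot be increased, even for minimum mean square estimators in Gaussian models.

The upper bound in (3) is due to Zhang et al. (2021, Theorem 3.1). Their lower bound follows from (2) at $\theta=1$. Its quadratic term is $\varepsilon^2\lambda_{\min}(L^\top L)$, which vanishes whenever there are more measurements than states.

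For positive semidefinite $\Sigma$ and $D$, define
$$\mathcal B(\Sigma,D)=2\varepsilon\sqrt{\operatorname{tr}(\Sigma D)}+\varepsilon^2\|D\|.$$
This function is monotone in each argument.

**Corollary 3.1.** If $x-Ly$ is a centered Gaussian vector, then
$$0.49\,\mathcal B(\Sigma_L,D_L)\le G(L)\le\mathcal B(\Sigma_L,D_L),\qquad G(L)\ge\sqrt{8/\pi}\;\varepsilon\sqrt{\operatorname{tr}(\Sigma_LD_L)} .$$

### 3.2 Bounding $\mathrm{AR}-\mathrm{SR}$ for the Kalman Estimator

We begin with arbitrary dynamics. Fix $k\le N$ and set
$$\Lambda=\operatorname{Cov}(x_k),\qquad \mathcal O=\operatorname{Cov}(Y_N,x_k)\Lambda^{-1},\qquad W=\mathcal O^\top\mathcal O .$$
The matrix $W$ is the observability gramian centered at time $k$. For $t\ge k$, block $t$ of $\mathcal O$ is $CA^{t-k}$. Thus $W\succeq W_o(N-k)$, with equality when $k=0$. For $s>0$, let
$$P(s)=(\Lambda^{-1}+W/s)^{-1},\qquad D(s)=s^{-2}P(s)WP(s).$$

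**Theorem 3.2.** Suppose $s_-I\preceq\operatorname{Cov}(Y_N\mid x_k)\preceq s_+I$ with $s_->0$, and let $\kappa=s_+/s_-$. Then
$$0.3\,\mathcal B\big(P(s_-),D(s_+)\big)\le G(\hat L_k)\le\kappa\,\mathcal B\big(P(s_-),D(s_-)\big).$$
The ratio of the two bounds is at most $\kappa^3/0.3$.

One may always take $s_-=\lambda_{\min}(\Sigma_v)$ and $s_+=\|\operatorname{Cov}(Y_N)\|$. For stable $A$, this keeps $\kappa$ bounded uniformly in $k$ and $N$. Appendix B shows that the gramian lower bound of Zhang et al. follows, up to a universal constant.

Near marginal stability, $\kappa$ is large and a different argument is needed. From now on we work under the assumption of the main theorems of Zhang et al.

**Assumption 3.1.** The covariances are $\sigma_0^2I$, $\sigma_w^2I$ and $\sigma_v^2I$, and $A=\rho Q$ with $Q$ orthogonal and $\rho\in[0,1]$.

**Definition 3.1.** The *averaged gramians* are
$$\bar W_T=\frac1T\sum_{t=0}^{T-1}Q^{-t}C^\top CQ^t,\qquad \bar W=\lim_{T\to\infty}\bar W_T=\sum_\zeta\Pi_\zeta C^\top C\,\Pi_\zeta ,$$
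where $\Pi_\zeta$ are the complex spectral projections of $Q$.

When $\rho=1$, we have $\bar W_T=W_o(T-1)/T$. Observability gives $\bar W\succ0$. If $Q$ has simple spectrum, the eigenvalues of $\bar W$ are the numbers $\|Cu\|^2$, one for each unit eigenvector $u$ of $Q$.

The contribution of one eigenvalue is described by
$$\psi(\lambda)=\frac{2\sigma_v}{\lambda+\sqrt{\lambda^2+4\lambda\sigma_v^2/\sigma_w^2}},\qquad \varphi\le\frac{\psi(\lambda)}{\min\{\sigma_w\lambda^{-1/2},\ \sigma_v\lambda^{-1}\}}\le1 .$$
The number $\sigma_v\psi(\lambda)$ is the steady-state filtering error of a scalar random walk with sensor gain $\sqrt\lambda$. For any $T$ with $\bar W_T\succ0$, define
$$\Psi=\psi(\bar W),\qquad \Psi_T=\psi(\bar W_T/\chi_T),\qquad \chi_T=2+4T(T-1)\frac{\sigma_w^2}{\sigma_v^2}\|\bar W_T\| .$$

**Theorem 3.3.** Let $\rho=1$. For every such $T$,
$$G_\infty\ge\frac1{41}\left(\varepsilon\|\Psi\|_F+\frac{\varepsilon^2}{\sigma_v}\frac{\|\Psi\|^2}{\|\Psi_T\|}\right).$$

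The first term involves only the spectrum of $\bar W$ and the noise levels. It shows that one poorly observable mode is enough to make the filter fragile. The earlier lower bound depends on $\|W_o(N)\|_F$ and does not detect such a mode.

**Theorem 3.4.** Let $\sigma_0\le\sigma_w$. For all $\rho\in[0,1]$, all $k\le N$ and every $T$ with $\bar W_T\succ0$,
$$G(\hat L_k)\le2\varepsilon\|\Psi_T\|_F+\frac{\varepsilon^2}{\sigma_v}\|\Psi_T\| .$$
If $\sigma_0>\sigma_w$, the bound holds with $\sigma_0$ in place of $\sigma_w$ in the definition of $\Psi_T$.

**Corollary 3.2.** Let $\rho=1$. Suppose that for some $T$,
$$\bar W_T\succeq\tfrac12\bar W\quad\text{and}\quad T(T-1)\,\sigma_w^2\|\bar W_T\|\le\sigma_v^2. \tag{4}$$
Then for every $\varepsilon>0$,
$$\frac1{500}\le\frac{G_\infty}{\varepsilon\|\Psi\|_F+\varepsilon^2\|\Psi\|/\sigma_v}\le24 .$$

Condition (4) asks that the sensor see every mode before accumulated process noise exceeds the sensor noise. It holds for every observable pair once $\sigma_v/\sigma_w$ is large enough. If $C^\top C$ commutes with $Q$, it holds with $T=1$ at all noise levels. Section 4 shows that some such condition is necessary.

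### 3.3 Bounding $\mathrm{AR}-\mathrm{SR}$ for Every Linear Estimator

The estimator $L=0$ has no gap, so a lower bound for all estimators must also involve their accuracy. Let $H=\min\{k,\lfloor1/(1-\rho)\rfloor\}$, with $H=k$ when $\rho=1$.

**Theorem 3.5.** For all $\rho\in[0,1]$, all $1\le k\le N$ and every $L$,
$$\frac{\sqrt n}{\varepsilon}\,G(L)+\frac{\mathrm{SR}(L)}{\sigma_wH\sqrt{\lambda_{\min}(\bar W)}}\ge\frac{\operatorname{tr}\Psi}{200}.$$
For one-step prediction ($k=N+1$), the inequality holds with $\sigma_w\bar W^{-1/2}$ in place of $\Psi$.

Thus the whole $(\mathrm{SR},\mathrm{AR})$ region stays a fixed distance from the diagonal until $\mathrm{SR}$ is of order $H$.

For $\rho=1$, define the **least achievable gap**
$$G^\star=\inf\Big\{\limsup_{N\to\infty}G(L_N)\ :\ \sup_N\mathrm{SR}(L_N)<\infty\Big\}.$$
We write $G^\star_{\rm filt}$ when $k=N$ and $G^\star_{\rm pred}$ when $k=N+1$.

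**Theorem 3.6.** Let $\rho=1$ and $\Theta=\varepsilon\sigma_w\operatorname{tr}(\bar W^{-1/2})/\sqrt n$. For every observable system, all noise levels and all $\varepsilon>0$,
$$\frac{\Theta}{200}\le G^\star_{\rm pred}\le\Theta,\qquad \frac{\varepsilon\operatorname{tr}\Psi}{200\sqrt n}\le G^\star_{\rm filt}\le\Theta .$$
In particular, $G^\star_{\rm filt}\asymp\Theta$ whenever $\sigma_w^2\|\bar W\|\le\sigma_v^2$.

The value $\Theta$ does not depend on the sensor noise. Slowing a filter down reduces its gain and increases its error, and the two effects cancel in the term linear in $\varepsilon$.

Theorem 3.3 involves $\|\Psi\|_F$, whereas Theorem 3.6 involves the smaller quantity $\operatorname{tr}\Psi/\sqrt n$. Our construction achieves this saving by choosing coordinates that are equally observable and estimating them on widely separated time scales. Its standard risk is bounded in $N$, but grows as the time scales separate.

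## 4 Examples

**A large gramian does not imply robustness.** Let $A$ be the planar rotation by $\pi/2$, let $C=\operatorname{diag}(\gamma,1)$ with $\gamma\ge1$, and take unit variances. Then $W_o(N)\succeq(\gamma^2+1)I$ for all $N\ge1$.

By (1), $P_N\succeq(I+C^\top C)^{-1}$. The last block $P_NC^\top$ of $\hat L_N$ therefore has $(2,2)$ entry at least $1/2$. Taking $\theta=0$ in (2) gives
$$G(\hat L_N)\ge\varepsilon^2/4\qquad\text{for every }\gamma .$$
The upper bound in Theorem 3.3 of Zhang et al. (2021) tends to zero as $\gamma\to\infty$ with $N$ fixed, so it does not hold as stated. Its proof bounds the least nonzero singular value of the map from $(x_0,w_0,\dots,w_{N-1})$ to the noiseless outputs from below by $\lambda_{\min}(W_o(N))^{1/2}$. Here that singular value is at most one.

Theorem 3.4 with $T=2$ gives a bound of order $\varepsilon+\varepsilon^2$, since $\bar W_2/\chi_2\succeq I/10$. As $\Psi\to0$ when $\gamma\to\infty$, the example also shows that $\chi_T$ cannot be replaced by a constant, and that the second condition in (4) cannot be dropped.

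**One sensor on a ring.** Let $A$ be the cyclic shift, $C=e_1^\top$ and $n\sigma_w^2\le\sigma_v^2$. Then $\bar W_n=\bar W=I/n$, and (4) holds with $T=n$. We obtain
$$G_\infty\asymp\varepsilon\sigma_wn+\varepsilon^2\sigma_w\sqrt n/\sigma_v,\qquad G^\star_{\rm filt}\asymp\varepsilon\sigma_wn .$$
For $\varepsilon\le\sigma_v\sqrt n$, no linear filter with bounded error improves on the Kalman gap by more than a universal factor.

**One weak mode.** Let $A=I$ and $C=\operatorname{diag}(1/n,1,\dots,1)$, with unit variances. Then $G_\infty\asymp(\varepsilon+\varepsilon^2)n$, while $G^\star_{\rm filt}\asymp\varepsilon\sqrt n$. The Kalman gap exceeds the least gap by a factor of order $\sqrt n$, even for small budgets.

## 5 Conclusion

For orthogonal dynamics, the spectrum of the averaged gramian determines the least adversarial gap of linear prediction up to a universal constant. Under condition (4), it also determines the gap of the Kalman filter.

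Several cases remain open. Our bounds on $G^\star_{\rm filt}$ need not match at high signal-to-noise ratio. Theorem 3.5 does not cover nonlinear estimators. Dynamics with nontrivial Jordan blocks on the unit circle are covered only by Theorem 3.2. Apart from $\varphi$, the constants have not been optimized.

## A Proofs from Section 3.1

### A.1 Proof of Theorem 3.1

Let $\xi=L^\top(x-Ly)$. Substituting $\delta=-\varepsilon u$ gives
$$G(L)=\mathbb E\max_{\|u\|\le1}\big(2\varepsilon\langle u,\xi\rangle+\varepsilon^2\|Lu\|^2\big). \tag{5}$$
The upper bound in (3) is immediate.

Let $v$ be a top right singular vector of $L$, with its sign chosen so that $\langle v,\xi\rangle\ge0$. The angle between $\xi$ and $v$ is at most $\pi/2=\arccos\theta+\arcsin\theta$. Some unit vector $u$ on the arc between their directions therefore satisfies
$$\langle u,\xi\rangle\ge\theta\|\xi\|,\qquad \langle u,v\rangle^2\ge1-\theta^2 .$$
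If $\xi=0$, take $u=v$. Since $u$ lies in the row space of $L$, we have $\|Lu\|^2\ge(1-\theta^2)\|L\|^2+\theta^2\sigma_+(L)^2$. This proves (2). The choice $\theta=\varphi$, for which $1-\theta^2=\theta$, gives the lower bound in (3).

For sharpness, note that any gain $l>0$ and error variance $e>0$ arise from a scalar minimum mean square estimator. It suffices to take $y=x/(2l)+v$ with $\operatorname{Var}x=2e$ and $\operatorname{Var}v=e/(2l^2)$. With independent coordinates we can thus arrange $L=\operatorname{diag}(1,\eta I_m)$ for $0<\eta<1$, and $\xi=(\xi_1,\xi')$ with
$$\xi_1\sim\mathcal N(0,\eta^2),\qquad \xi'\sim\mathcal N(0,\varphi^2I_m/m).$$
Take $\varepsilon=1$. For $u=(u_1,u')$, the expression maximized in (5) is at most
$$2|\xi_1|+2\|u'\|\|\xi'\|+1-\|u'\|^2+\eta^2\le2|\xi_1|+1+\|\xi'\|^2+\eta^2 .$$
Hence $G(L)\le1+\varphi^2+2\eta+\eta^2$. On the other hand, $2a+\|L\|^2\ge1+2\mathbb E\|\xi'\|$, which tends to $1+2\varphi$ as $m\to\infty$. Let $\eta\to0$ and use $1+\varphi^2=\varphi(1+2\varphi)$. ∎

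### A.2 Proof of Corollary 3.1

In a suitable orthonormal basis, $\xi$ has coordinates $c_ig_i$, where the $g_i$ are standard normal and $\sum c_i^2=\operatorname{tr}(\Sigma_LD_L)$. Jensen's inequality, applied to the norm of $(c_i|g_i|)_i$ and to the square root, gives
$$\sqrt{2/\pi}\,\sqrt{\operatorname{tr}(\Sigma_LD_L)}\le\mathbb E\|\xi\|\le\sqrt{\operatorname{tr}(\Sigma_LD_L)}. \tag{6}$$
Combine this with (3), using $\varphi\sqrt{2/\pi}>0.49$, and with (2) at $\theta=1$. ∎

## B Proof of Theorem 3.2

Let $\Xi=\operatorname{Cov}(Y_N\mid x_k)$ and $M_j=\mathcal O^\top\Xi^{-j}\mathcal O$. The vector $Y_N-\mathcal Ox_k$ is independent of $x_k$ and has covariance $\Xi$. Therefore
$$\hat\Sigma:=\Sigma_{\hat L_k}=(\Lambda^{-1}+M_1)^{-1},\qquad \hat L_k=\hat\Sigma\mathcal O^\top\Xi^{-1},\qquad \hat D:=D_{\hat L_k}=\hat\Sigma M_2\hat\Sigma .$$
From $W/s_+\preceq M_1\preceq W/s_-$ we get $P(s_-)\preceq\hat\Sigma\preceq\kappa P(s_-)$.

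We claim that $\frac12D(s_+)\preceq\hat D\preceq\kappa D(s_-)$. For fixed $\Lambda$ and $\Xi$, these matrices are continuous in $\mathcal O$. Since $p(N+1)\ge n$, we may assume $W\succ0$. Then
$$D(s)^{-1}=s^2\Lambda^{-1}W^{-1}\Lambda^{-1}+2s\Lambda^{-1}+W. \tag{7}$$
Since $M_2\preceq M_1/s_-$,
$$\hat D^{-1}\succeq s_-\big(\Lambda^{-1}M_1^{-1}\Lambda^{-1}+2\Lambda^{-1}+M_1\big)\succeq\kappa^{-1}D(s_-)^{-1}.$$
In the other direction, $M_2\succeq W/s_+^2$. Also $M_2\succeq M_1W^{-1}M_1$, because $\mathcal OW^{-1}\mathcal O^\top\preceq I$. Hence
$$\hat D^{-1}\preceq2\Lambda^{-1}M_2^{-1}\Lambda^{-1}+2M_1M_2^{-1}M_1\preceq2s_+^2\Lambda^{-1}W^{-1}\Lambda^{-1}+2W\preceq2D(s_+)^{-1}.$$
This proves the claim.

The two bounds now follow from (3) and (6), since $\varphi/\sqrt\pi$ and $\varphi/2$ both exceed $0.3$. By (7), $D(s_-)\preceq\kappa^2D(s_+)$, which bounds their ratio. ∎

**Comparison with the earlier lower bound.** Under Assumption 3.1, write $\Lambda=\pi_kI$ and take
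$$s_-=\sigma_v^2,\qquad s_+=(N+1)\max\{\sigma_0^2,\sigma_w^2\}\|W_o(N)\|+\sigma_v^2\ge\|\operatorname{Cov}(Y_N)\| .$$
Then $\pi_kW\preceq s_+I$, so $D(s_+)\succeq\pi_k^2W/(4s_+^2)$. Also $P(s_-)\succeq\sigma_v^2D(s_+)$ and $\operatorname{tr}W\ge\|C\|_F^2$. Our lower bound is therefore at least
$$0.15\,\varepsilon\sigma_vn^{-1/2}\|C\|_F^2\,\pi_k^2/s_+^2 .$$
Up to the constant, this is the bound of Zhang et al. (2021, Theorem 3.2), written in terms of the prior variance $\pi_k$ and with $\|W_o(N)\|$ in place of the larger $\|W_o(N)\|_F$.

## C Proofs for Scaled Orthogonal Dynamics

### C.1 Preliminaries

Divide the states by $\sigma_w$ and the measurements by $\sigma_v$. This multiplies $C$ by $\sigma_w/\sigma_v$, the budget by $1/\sigma_v$, the risks by $1/\sigma_w^2$, and $\Psi,\Psi_T$ by $\sigma_v/\sigma_w^2$. The statements are invariant under this change, so we assume $\sigma_w=\sigma_v=1$. Then
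$$\psi(\lambda)^2+\psi(\lambda)=1/\lambda,\qquad D_L\preceq\Sigma_L\ \text{ for every }L. \tag{8}$$
The inequality holds because the sensor noise contributes $D_L$ to the error covariance.

Write $S=C^\top C$ and $C_s=CQ^{-s}$. The spectral decomposition of $Q$ gives three facts:

- $\bar W$ commutes with $Q$.
- $\operatorname{tr}(hS)=\operatorname{tr}(h\bar W)$ whenever $h$ commutes with $Q$.
- The partial sums of $\sum_{s\ge0}(C_s^\top C_s-\bar W)$ are bounded.

Let $P$ and $D$ be the steady-state matrices of Section 2.2 for $\rho=1$, and let $J=P^{-1}$. By (1),
$$J=S+Q(P+I)^{-1}Q^\top. \tag{9}$$
Consequently, for every $h$ commuting with $Q$,
$$\operatorname{tr}\big(h(P+P^2)^{-1}\big)=\operatorname{tr}(h\bar W). \tag{10}$$

The next lemma is the maximal ergodic inequality. The proof is Yeadon's variational argument with an invariant weight. We apply it to a random walk to obtain two-sided windows, in the manner of Brunel (1973).

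**Lemma C.1.** Let $X,h\succeq0$, where $h$ commutes with $Q$ and $\operatorname{tr}(hX)\le\operatorname{tr}h$. There is an orthogonal projection $E$ such that $\operatorname{tr}(hE)\ge\frac12\operatorname{tr}h$ and
$$\Big\|E\sum_{|t|<m}Q^tXQ^{-t}\,E\Big\|\le11m\qquad\text{for all integers }m\ge1 .$$

*Proof.* Let $\mathcal U(Z)=QZQ^{-1}$ and $\mathcal T=(\mathcal U+\mathcal U^{-1})/2$. The map $\mathcal T$ preserves positivity, fixes $I$ and $h$, and is self-adjoint for the trace inner product. Put $A_j=\sum_{i=0}^{j-1}\mathcal T^i(X-2I)$, so that $A_0=0$ and $A_j=X-2I+\mathcal TA_{j-1}$.

Fix $M$. Maximize $\sum_{j=1}^M\operatorname{tr}(Z_jA_j)$ over the compact set where $Z_j\succeq0$ and $Z:=\sum_jZ_j\preceq h$. At a maximizer, let $E$ project onto the range of $h-Z$. For $u$ in this range, a small positive multiple of $uu^\top$ can be added to any $Z_j$. Optimality gives $EA_jE\preceq0$ for $j\le M$.

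The tuple $(\mathcal TZ_2,\dots,\mathcal TZ_M,0)$ is also feasible. Its value is the maximum minus $\operatorname{tr}(Z(X-2I))$. Hence
$$2\operatorname{tr}Z\le\operatorname{tr}(ZX)\le\operatorname{tr}(hX)\le\operatorname{tr}h .$$
It follows that $\operatorname{tr}(hE)\ge\operatorname{tr}((h-Z)E)=\operatorname{tr}(h-Z)\ge\frac12\operatorname{tr}h$. Passing to a subsequential limit as $M\to\infty$, we may assume $EA_jE\preceq0$ for all $j$.

For $0\le r<1$ and $\theta=2r/(1+r^2)$, we have $(1+r^2)(1-\theta\mathcal T)=(1-r\mathcal U)(1-r\mathcal U^{-1})$. Therefore
$$(1-\theta)\sum_{j\ge1}\theta^{j-1}A_j=(1-\theta\mathcal T)^{-1}(X-2I)=\frac{1+r^2}{1-r^2}\sum_{t\in\mathbb Z}r^{|t|}\,\mathcal U^t(X-2I).$$
Thus $E\sum_tr^{|t|}\mathcal U^t(X)E\preceq2\frac{1+r}{1-r}E$. Take $r=1-1/m$. Then $r^{|t|}\ge1/\mathrm e$ for $|t|<m$, and $2\mathrm e(2m-1)\le11m$. ∎

**Lemma C.2.** If $\bar W_T\succ0$, then $\|P\|\le\|\Psi_T\|$ and $\|P\|_F\le\|\Psi_T\|_F$.

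*Proof.* Let $J_s=Q^sJQ^{-s}$. For $c>0$ we have
$$u^\top(J_s^{-1}+cI)^{-1}u=\min_z\big\{\|z-u\|^2/c+z^\top J_sz\big\}. \tag{11}$$
Iterating (9) with this identity gives
$$u^\top Ju=\min_{z_0=u}\Big\{\sum_{s=0}^{T-1}\|C_sz_s\|^2+\sum_{s=0}^{T-1}\|z_{s+1}-z_s\|^2+z_T^\top J_Tz_T\Big\}.$$
Call the two sums $\mathcal E_1$ and $\mathcal E_2$. The matrix $V=\sum_{s=0}^{T-1}C_s^\top C_s$ is orthogonally similar to $T\bar W_T$. Writing $u=z_s-\sum_{r<s}(z_{r+1}-z_r)$, the triangle inequality gives
$$\sqrt{u^\top Vu}\le\sqrt{\mathcal E_1}+\sqrt{(T-1)\|V\|\mathcal E_2}.$$
By Cauchy–Schwarz, $u^\top Vu\le\frac12\chi_T(\mathcal E_1+\mathcal E_2/2)$. The other half of $\mathcal E_2$ is at least $\|z_T-u\|^2/(2T)$. Using (11) again,
$$J\succeq2V/\chi_T+(J_T^{-1}+2TI)^{-1}.$$

Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $P$, and let $\nu_1\le\dots\le\nu_n$ be those of $\bar W_T/\chi_T$. Put $a_i=1/(\mu_i^2+\mu_i)$, so that $\psi(a_i)=\mu_i$. The sum of the $m$ smallest eigenvalues of a symmetric matrix is superadditive. Hence for every $m$,
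$$\sum_{i\le m}\nu_i\le\frac1{2T}\sum_{i\le m}\Big(\frac1{\mu_i}-\frac1{\mu_i+2T}\Big)\le\sum_{i\le m}a_i .$$
The case $m=1$ gives $\mu_1\le\psi(\nu_1)$.

The function $\psi$ is positive, decreasing and convex, being the inverse of $\mu\mapsto1/(\mu^2+\mu)$. So is $f=\psi^2$. The numbers $|f'(a_i)|$ are nonincreasing in $i$, so convexity and summation by parts give
$$\sum_i\big(f(\nu_i)-f(a_i)\big)\ge\sum_i|f'(a_i)|(a_i-\nu_i)\ge0 .$$
This is the Frobenius bound. ∎

### C.2 Proof of Theorem 3.3

We prove that
$$\sqrt{\operatorname{tr}(PD)}\ge\|\Psi\|_F/40,\qquad \|P\|\|D\|\ge\|\Psi\|^2/4. \tag{12}$$
The theorem then follows from Corollary 3.1 and Lemma C.2, since $0.49/20>1/41$.

**Step 1: the impulse response.** Let $\Phi=(I+J)^{-1}Q^\top$. By (9), $F=(I-PS)Q=PQ(P+I)^{-1}$, so $FP=P\Phi^\top$. Hence $F^sK=P(\Phi^s)^\top C^\top$.

Let $q$ range over an orthonormal eigenbasis of $P$, with $Pq=\mu q$. Put $d=q^\top Dq$ and $\eta_s=C\Phi^sq$. Then
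$$d=\mu^2\sum_{s\ge0}\|\eta_s\|^2,\qquad \operatorname{tr}(PD)=\sum_q\mu d .$$
Set $z_t=Q^t\Phi^tq$ for $t\ge0$, and $z_{-1}=(I+J)q$. We have $Q\Phi=I-J+S$ by (9), and $(I+J)\Phi=Q^\top$. For $t\ge0$, these identities give
$$z_{t+1}=Q^t(I-J+S)\Phi^tq,\qquad z_{t-1}=Q^t(I+J)\Phi^tq .$$
Thus $z_{t+1}-2z_t+z_{t-1}=C_t^\top\eta_t$. Summing twice,
$$z_t=(1-t/\mu)\,q+\sum_{s=0}^{t-1}(t-s)C_s^\top\eta_s. \tag{13}$$

**Step 2: the maximal inequality.** Apply Lemma C.1 with $X=\Psi S\Psi$ and $h=\Psi^2$. Its hypothesis holds because $\operatorname{tr}(hX)=\operatorname{tr}(\Psi^4\bar W)\le\operatorname{tr}\Psi^2$ by (8). The matrix $B=E\Psi$ then satisfies
$$\|B\|_F\ge\|\Psi\|_F/\sqrt2,\qquad \Big\|B\sum_{s=0}^{t-1}C_s^\top C_sB^\top\Big\|\le11t .$$
Multiply (13) by $B$, and note that $\|Bz_t\|\le\|\Psi\Phi^tq\|$. For every integer $t\ge1$, we obtain
$$(t-\mu)\|Bq\|\le\mu\|\Psi\Phi^tq\|+\sqrt{11t^3d}. \tag{14}$$

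**Step 3: two summable remainders.** Define
$$\gamma_q=\frac1{1+\mu}\sum_{t\ge0}\|\Psi\Phi^tq\|^2,\qquad \gamma_q'=\frac{q^\top\Psi^3q}{\mu+\mu^2}.$$
We have $\Phi\Phi^\top=(I+J)^{-2}\preceq I-(I+P)^{-1}$. Telescoping gives $\sum_t\Phi^t(I+P)^{-1}(\Phi^t)^\top\preceq I$, so $\sum_q\gamma_q\le\|\Psi\|_F^2$. By (10) and (8), $\sum_q\gamma_q'=\operatorname{tr}(\Psi^3\bar W)\le\|\Psi\|_F^2$.

**Step 4: a bound for each eigenvector.** We claim that
$$\|Bq\|\le\tfrac14\sqrt{\gamma_q+\gamma_q'}+14\sqrt{\mu d}. \tag{15}$$

Suppose first that $\mu>1/2$. The interval $[5\mu,10\mu]$ contains at least $5\mu-1\ge1+\mu$ integers. For one of them, $\|\Psi\Phi^tq\|^2\le\gamma_q$. Then (14) gives (15), since $\frac54\sqrt{110}<14$.

Suppose now that $\mu\le1/2$. By (9), $S\succeq J-I$, so $d\ge\mu^2q^\top Sq\ge\mu/2$. For $x\ge0$, maximizing $x^2-x^3/(24\mu)$ shows that $x^2\le x^3/(24\mu)+86\mu^2$. Applying this inequality to $\Psi$ gives
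$$\|Bq\|^2\le q^\top\Psi^2q\le\gamma_q'/16+172\,\mu d,$$
which again implies (15).

Take the $\ell^2$ norm of (15) over $q$:
$$\frac{\|\Psi\|_F}{\sqrt2}\le\frac{\sqrt2}4\|\Psi\|_F+14\sqrt{\operatorname{tr}(PD)} .$$
Since $\sqrt2/56>1/40$, the first inequality in (12) follows.

**Step 5: the quadratic term.** Run the same filter with sensor noise variance $1+s$. Its limiting error covariance is $P+sD$. This dominates the steady-state Kalman covariance $P'$ for that noise level.

The matrix $P'$ satisfies (10) with $\bar W/(1+s)$ in place of $\bar W$. Take $h$ to be the projection onto the lowest eigenspace of $\bar W$. Then
$$\|P'\|^2+\|P'\|\ge\frac{1+s}{\lambda_{\min}(\bar W)}=(1+s)\big(\|\Psi\|^2+\|\Psi\|\big).$$
Thus $\|P\|+s\|D\|\ge\|P'\|\ge\sqrt{1+s}\,\|\Psi\|\ge\sqrt s\,\|\Psi\|$. The choice $s=\|P\|/\|D\|$ gives the second inequality in (12). ∎

### C.3 Proofs of Theorem 3.4 and Corollary 3.2

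The recursion (1) is monotone in $P_t$, $\rho$, $\sigma_0$ and $\sigma_w$. If $\sigma_0\le1$, induction gives $P_t\preceq P$ for all $t$ and all $\rho\le1$. Additional measurements only reduce the error covariance. Together with (8), this gives
$$D_{\hat L_k}\preceq\Sigma_{\hat L_k}\preceq P .$$
Hence $G(\hat L_k)\le\mathcal B(P,P)=2\varepsilon\|P\|_F+\varepsilon^2\|P\|$, and Lemma C.2 proves the theorem. If $\sigma_0>\sigma_w$, compare instead with the system whose process noise variance is $\sigma_0^2$.

For the corollary, we may take $\sigma_0=\sigma_w$, since $G_\infty$ does not depend on $\sigma_0$. Condition (4) gives $\chi_T\le6$, so $\bar W_T/\chi_T\succeq\bar W/12$. By (8), $\psi(\lambda/12)\le12\psi(\lambda)$. Comparing ordered eigenvalues, we get $\|\Psi_T\|\le12\|\Psi\|$ and $\|\Psi_T\|_F\le12\|\Psi\|_F$. Theorems 3.3 and 3.4 now give the result. ∎

### C.4 Proof of Theorem 3.5

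We test the estimator on a trajectory that needs little process noise and produces little output.

**Step 1: weakly observed directions.** Let $g(x)=\sqrt{x+1/4}-1/2$ if $k\le N$, and $g(x)=\sqrt x$ if $k=N+1$. Put $h=g(\bar W^{-1})$. This equals $\Psi$ in the first case and $\bar W^{-1/2}$ in the second.

Apply Lemma C.1 to $h$ and $X=\bar W^{-1/2}S\bar W^{-1/2}$, for which $\operatorname{tr}(hX)=\operatorname{tr}h$. Define
$$R=(\bar W^{-1/2}E\,\bar W^{-1/2})^{1/2},\qquad V_m=\sum_{|j|<m}Q^{-j}SQ^j .$$
Then
$$\|RV_mR\|=\|E\bar W^{-1/2}V_m\bar W^{-1/2}E\|\le11m,\qquad \|R\|\le\lambda_{\min}(\bar W)^{-1/2}.$$
The matrices $R^2$ and $E\bar W^{-1}E$ have the same eigenvalues. The function $g$ is concave with $g(0)=0$. Jensen's inequality, in an eigenbasis of $E\bar W^{-1}E$ on the range of $E$, gives
$$\operatorname{tr}g(R^2)\ge\operatorname{tr}(Eh)\ge\tfrac12\operatorname{tr}h. \tag{16}$$

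**Step 2: the test trajectory.** Write $R=\sum_ir_iu_iu_i^\top$ with $r_i>0$ and orthonormal $u_i$. Fix a unit vector $q$ and a number $\tau$ with $0<\tau\le\tau_0:=H\sqrt{\lambda_{\min}(\bar W)}$. Put
$$\alpha_i=g(r_i^2)\langle q,u_i\rangle,\qquad m_i=\lceil\tau r_i\rceil\le H,\qquad \beta=q^\top g(R^2)q,$$
$$z_j=\sum_i\alpha_i\,(1-|j|/m_i)_+\,u_i,\qquad \tilde x_t=Q^{t-k}z_{t-k}.$$
Then $\tilde x_0=0$ and $q^\top\tilde x_k=\beta$. Let $\tilde w_t=\tilde x_{t+1}-A\tilde x_t$, and let $\tilde Y$ stack $C\tilde x_0,\dots,C\tilde x_N$.

Since $1-\rho\le1/m_i$, the $u_i$-coordinate of $z_{j+1}-\rho z_j$ is at most $2|\alpha_i|/m_i$ in absolute value. It is nonzero for at most $2m_i$ values of $j$. Using $g(r_i^2)\le r_i$, we get
$$\|\tilde w\|^2\le8\sum_i\alpha_i^2/m_i\le8\beta/\tau. \tag{17}$$

**Step 3: its output.** Write $z_j=R\sum_{m>|j|}\eta_m$, where $\eta_m=\sum_{i:\,m_i\ge m}\alpha_iu_i/(r_im_i)$. Then
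$$\begin{aligned}\|\tilde Y\|^2&\le\sum_{m,m'\ge1}\eta_m^\top RV_{\min(m,m')}R\,\eta_{m'}\le11\sum_{j\ge1}\Big(\sum_{m\ge j}\|\eta_m\|\Big)^2\\&\le44\sum_mm^2\|\eta_m\|^2\le44\sum_i\alpha_i^2m_i/r_i^2 .\end{aligned}$$
The third inequality is the dual Hardy inequality $\sum_j(\sum_{m\ge j}c_m)^2\le4\sum_mm^2c_m^2$ (Hardy et al., 1952, Theorem 331).

If $k\le N$, we use $m_i\le\tau r_i+1$ and $g(r_i^2)\le\min\{r_i,r_i^2\}$. If $k=N+1$, the indices with $m_i=1$ affect only the unobserved time $k$, so they can be omitted from the computation above. The remaining indices have $m_i\le2\tau r_i$. We conclude that
$$\|\tilde Y\|^2\le44c_\tau\beta,\qquad c_\tau=\begin{cases}\tau+1,&k\le N,\\2\tau,&k=N+1.\end{cases} \tag{18}$$

**Step 4: testing the estimator.** Let $\mu=q^\top\Sigma_Lq>0$ and $d=q^\top D_Lq\le\mu$. The error $q^\top(x_k-LY_N)$ is linear in the initial state and the noises. Let $b$ be its coefficient on the stacked process noise. Independence gives $\|b\|^2\le\mu$.

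On the test trajectory, this linear relation reads $\beta=b^\top\tilde w+q^\top L\tilde Y$. By (17) and (18),
$$\beta\le\sqrt{8\mu\beta/\tau}+\sqrt{44c_\tau d\beta},\qquad\text{so}\qquad \beta\le52\,(\mu/\tau+c_\tau d).$$
Choose $\tau=\min\{\sqrt{\mu/d},\tau_0\}$, with $\tau=\tau_0$ if $d=0$. Then $\mu/\tau\le\sqrt{\mu d}+\mu/\tau_0$ and $c_\tau d\le2\sqrt{\mu d}$. Hence
$$q^\top g(R^2)q\le156\sqrt{\mu d}+52\mu/\tau_0 .$$
Sum over an orthonormal eigenbasis of $\Sigma_L$, in which $\sum_q\mu d=\operatorname{tr}(\Sigma_LD_L)$. By (16) and Cauchy–Schwarz,
$$\operatorname{tr}h\le312\sqrt{n\operatorname{tr}(\Sigma_LD_L)}+104\,\mathrm{SR}(L)/\tau_0 .$$
Corollary 3.1 completes the proof, since $312\sqrt{\pi/8}<200$. ∎

### C.5 Proof of Theorem 3.6

The lower bounds follow from Theorem 3.5, because $H=k\to\infty$ while $\mathrm{SR}$ stays bounded. The final assertion follows from the two-sided bound on $\psi$ in Section 3.2. It remains to construct the estimators. Implied constants below may depend on the system.

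**One coordinate.** Let $\Omega=\bar W^{1/2}$ and $M_s=\exp(-s\Omega/\tau)$. The total variation of $(M_s)_{s\ge0}$ is bounded uniformly in $\tau$, and $C_s^\top C_s-\Omega^2$ has bounded partial sums. Summation by parts gives, as $\tau\to\infty$,
$$X_\tau:=\frac1\tau\sum_{s\ge0}C_s^\top C_s\Omega^{-1}M_s\to I,\qquad \frac1\tau\sum_{s\ge0}M_sC_s^\top C_sM_s\to\frac\Omega2. \tag{19}$$
For a unit vector $q$ and large $\tau$, set
$$\ell_s=\tau^{-1}C_s\Omega^{-1}M_sX_\tau^{-1}q,\qquad a_s=q-\sum_{r=0}^sC_r^\top\ell_r .$$
We have $\sum_{r\ge0}C_r^\top\ell_r=q$. Since $\Omega$ commutes with $Q$, the tail of this sum is
$$a_s=Q^{s+1}X_\tau Q^{-s-1}M_{s+1}X_\tau^{-1}q .$$

Estimate $q^\top x_N$ by $\sum_{s=0}^N\ell_s^\top y_{N-s}$. The error is
$$a_N^\top Q^Nx_0+\sum_{s=0}^{N-1}a_s^\top Q^sw_{N-1-s}-\sum_{s=0}^N\ell_s^\top v_{N-s}. \tag{20}$$
Put $\omega=q^\top\Omega^{-1}q$. By (19) and the formula for $a_s$,
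$$\sum_s\|a_s\|^2\le(1+o(1))\frac{\tau\omega}2,\qquad \sum_s\|\ell_s\|^2=(1+o(1))\frac\omega{2\tau}. \tag{21}$$
We also have $\sup_s\|\ell_s\|=O(1/\tau)$ and $\sum_s\|\ell_s\|=O(1)$.

**All coordinates.** By the Schur–Horn theorem, every real symmetric matrix has constant diagonal in some orthonormal basis. Choose such a basis $q_1,\dots,q_n$ for $\Omega^{-1}$, so that $\omega=\operatorname{tr}(\Omega^{-1})/n$ for every $q_i$. Estimate $q_i^\top x_N$ as above, with time scale $\tau_i=\tau^i$. Call the resulting filter $L_N$.

Fix $\tau$ and let $N\to\infty$. By (20), the matrices $\Sigma_{L_N}$ and $D_{L_N}$ converge. In the basis $(q_i)$, their limits have entries
$$\tilde D_{ij}=\sum_s\langle\ell_s^i,\ell_s^j\rangle,\qquad \tilde\Sigma_{ij}=\sum_s\langle a_s^i,a_s^j\rangle+\tilde D_{ij}.$$
In particular, $\sup_N\mathrm{SR}(L_N)<\infty$.

Now let $\tau\to\infty$. By (21), $\tilde\Sigma_{ii}\tilde D_{ii}\le\omega^2/4+o(1)$ and $\operatorname{tr}\tilde D\to0$. For $i<j$,
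$$|\tilde\Sigma_{ij}|=O(\sqrt{\tau_i\tau_j}),\qquad |\tilde D_{ij}|\le\sup_s\|\ell_s^j\|\sum_s\|\ell_s^i\|=O(1/\tau_j).$$
Thus $\tilde\Sigma_{ij}\tilde D_{ij}\to0$, and $\operatorname{tr}(\tilde\Sigma\tilde D)\le n\omega^2/4+o(1)$. Corollary 3.1 gives
$$\limsup_NG(L_N)\le\mathcal B(\tilde\Sigma,\tilde D)\le\varepsilon\sqrt n\,\omega+o(1)=\Theta+o(1).$$

For prediction, use $QL_N$. Its limiting matrices are $Q\tilde\Sigma Q^\top+I$ and $Q\tilde DQ^\top$. The trace of their product exceeds $\operatorname{tr}(\tilde\Sigma\tilde D)$ by $\operatorname{tr}\tilde D=o(1)$, so the same bound holds. ∎
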